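\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Exp}{Exp}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}
\title{\Large\bfseries Variance Reduction for Second-Order Stationary Points\\ of Riemannian Finite Sums Is Not Dimension-Free}
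\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the number of second-order oracle calls needed to find an $(\epsilon,\sqrt{L\epsilon})$-second-order stationary point of an average of $N$ functions with $L$-Lipschitz Hessians and initial gap $\Delta$. The worst case is taken over complete Riemannian manifolds of dimension $d$, where $d$ exceeds a fixed polynomial in $N$ and $K_1=\Delta\sqrt L\,\epsilon^{-3/2}$. The answer is
\[
N+N^{3/4}K_1+\sqrt{N\min\{N,\log d\}}\;K_1 .
\]
The upper bound needs no assumption on curvature, injectivity radius or embedding. The lower bound holds in Euclidean space for all randomized algorithms. Its first two terms are known and the third is new. Thus the dimension costs nothing while $\log d\le\sqrt N$. Once $\log d\ge N$, no method beats the full-batch cubic regularized Newton method by more than a constant, although for first-order stationarity variance reduction saves a factor $N^{1/4}$ in every dimension. In sufficiently large dimension our bounds are also tight for every larger curvature tolerance, and for all tolerances when $\log d\ge N$. The third term remains necessary if the algorithm receives polynomially many slightly inexact full gradients for free, provided that $K_1$ is at least a constant times $\sqrt N$ and that $d$ exceeds a correspondingly larger polynomial.
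\end{abstract}

\section{Introduction}\label{sec:intro}
We consider the finite-sum problem
\begin{equation}\label{eq:main}
\min_{x\in\cM}\ F(x)=\frac1N\sum_{i=1}^N f_i(x),
\end{equation}
where $\cM$ is a complete Riemannian manifold of dimension $d$ and each $f_i$ has an $L$-Lipschitz Hessian. The goal is an $(\epsilon,\gamma)$-second-order stationary point: the gradient of $F$ should have norm at most $\epsilon$, and its Hessian should have no eigenvalue below $-\gamma$. The customary tolerance is $\gamma=\sqrt{L\epsilon}$. Cost is measured in second-order oracle (SO) calls, each of which returns the value, gradient and Hessian of one component at one point.

The full-batch cubic regularized Newton method needs $O(N\epsilon^{-3/2})$ calls, whatever the dimension. Zhang and Davanloo Tajbakhsh~\cite{ZT} showed that variance reduction lowers this to $\tilde O(N+N^{4/5}\epsilon^{-3/2})$ on submanifolds, when the geometric and regularization parameters are treated as constants. They note that the tilde stands for a logarithm of the dimension, which enters through the Hessian batch size. Every variance-reduced guarantee that we know for this class and this goal contains such a logarithm. We ask whether the speedup exists without it. The following two settings show why this is more than a matter of notation.

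\paragraph{Example 1 (Function spaces)} Shape optimization and optimal control are posed on infinite-dimensional manifolds~\cite{RW}, and averaging over $N$ scenarios leads to~\eqref{eq:main}. Here $d$ is set by the discretization. A complexity bound is mesh-independent only if it stays bounded as $d\to\infty$ with $N$ fixed.

\paragraph{Example 2 (Tensor-product state spaces)} The real states of a chain of $q$ spins form the unit sphere of $\mR^{2^q}$, and the energy is a sum of about $q$ local terms. Hence $\log d$ and $N$ have the same order, and a batch of size $\log d$ already costs as much as a full pass.

\subsection{Related Work}
Cubic regularization was analyzed by Nesterov and Polyak~\cite{NP} and extended to manifolds in~\cite{ZZ,ABBC}. For Euclidean finite sums, Zhou, Xu and Gu~\cite{ZXG} obtained $\tilde O(N^{4/5}\epsilon^{-3/2})$ calls. The method of~\cite{ZT} is its Riemannian counterpart, with parameters that depend on a curvature bound and on the injectivity radius. Using the recursive estimators of~\cite{SARAH,SPIDER}, Shen et al.~\cite{STR} reached $\tilde O(N^{3/4}\epsilon^{-3/2})$ in Euclidean space. When only Hessians are counted, $\tilde O(\sqrt N\epsilon^{-3/2})$ suffice~\cite{STR,SRVRC}. All of these finite-sum bounds depend on $\log d$.

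For \emph{first-order} stationarity the logarithm is avoidable. Zhou and Gu~\cite{ZG22} gave a dimension-free method with exponent $N^{3/4}$. Improving the lower bounds of~\cite{EKZ} and building on~\cite{PTJ}, Wu et al.~\cite{Wu} proved that the dimension-free complexity is $\Theta(N+N^{3/4}\Delta\sqrt L\epsilon^{-3/2})$. They list the sharp complexity of second-order stationarity among the questions that their work does not settle.

Lower bounds for stationary points rest on the chain construction of Carmon et al.~\cite{CDHS}, which Arjevani et al.~\cite{ACDFSS} adapted to negative curvature. Recent bounds for second-order stationarity in other oracle models appear in~\cite{Chen,QZ}. For a single matrix, $\log d$ is known to be necessary in concentration inequalities, as diagonal sign matrices show~\cite{Tropp}, and in eigenvector computation by matrix--vector products~\cite{SER}. These facts concern one matrix, which one full pass reveals in our model. They leave open whether an optimization method can spread that cost over many saddle points. To our knowledge, no earlier lower bound for~\eqref{eq:main} with this oracle grows with $\log d$.

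\subsection{Contributions}
Let $\Delta$ bound the initial gap, and put
\begin{equation}\label{eq:params}
K_1=\frac{\Delta\sqrt L}{\epsilon^{3/2}},\qquad K_2=\frac{\Delta L^2}{\gamma^3},\qquad \kappa=\frac{L\epsilon}{\gamma^2},\qquad \ell=\min\{N,\log d\}.
\end{equation}
The customary tolerance corresponds to $\kappa=1$, in which case $K_1=K_2$.

(i) We prove that every randomized algorithm on $\mR^d$ needs $\Omega(\cH)$ SO calls, where
\begin{equation}\label{eq:H}
\cH=K_2\,\min\Big\{N,\ \ell+\frac{\sqrt{N\ell}}{\kappa}\Big\},
\end{equation}
provided that $d$ exceeds a fixed polynomial in $N,K_1,\kappa$ and $1/\kappa$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}).

(ii) We give an algorithm for every complete manifold whose expected cost is $O(N+N^{3/4}K_1+\cH)$ whenever $\kappa\le1$ or $\log d\ge N$ (Theorem~\ref{thm:upper}). No logarithm and no geometric quantity is hidden. Together with (i) and~\cite{Wu}, this is the exact worst-case complexity in those ranges. For $\kappa=1$ and $d$ above the polynomial threshold, there are three regimes:
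\begin{center}
\begin{tabular}{c|ccc}
dimension & $\log d\le\sqrt N$ & $\sqrt N\le\log d\le N$ & $\log d\ge N$\\ \hline
SO calls\rule{0pt}{2.8ex} & $\Theta(N+N^{3/4}K_1)$ & $\Theta(N+\sqrt{N\log d}\,K_1)$ & $\Theta(N+NK_1)$
\end{tabular}
\end{center}

(iii) Taking the worst case over all dimensions, as in~\cite{CDHS,Wu}, the complexity is $\Theta(N+N^{3/4}K_1+NK_2)$ for all $\epsilon,\gamma>0$ (Corollary~\ref{cor:free}). At the customary tolerance the exponent of $N$ is therefore $1$, against $3/4$ for first-order stationarity, and full-batch cubic regularization is optimal.

(iv) Suppose that polynomially many slightly inexact full gradients are free, that $\kappa=1$, and that $K_1$ is at least a constant times $\sqrt N$. Then the complexity is $\Theta(\sqrt{N\ell}\,K_1)$, already in polynomially large dimension (Corollary~\ref{cor:hess}). So the factor $\sqrt N$ in the Hessian counts of~\cite{STR,SRVRC} is optimal among methods that use their gradient estimate only through a bound on its error.

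Our lower bounds are proved on $\mR^d$. Tightness refers to the worst manifold of a given dimension, not to each manifold. When $\kappa\gg1$ and $\log d\ll N$, our bounds need not match.

\subsection{Preliminaries and Notation}
We write $T_x\cM$, $\Exp_x$, $\grad$ and $\Hess$ for the tangent space, exponential map, Riemannian gradient and Riemannian Hessian; see~\cite{Boumal}. Completeness guarantees that $\Exp_x$ is defined on all of $T_x\cM$. Parallel transport along a piecewise smooth curve is a linear isometry, and the velocity of a geodesic is parallel along it. Matrices and higher derivatives carry the operator norm $\norm{\cdot}$, and $\norm{\cdot}_p$ is the Schatten $p$-norm. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

\section{Proposed Algorithm}\label{sec:alg}
The method runs in epochs. An epoch makes a full pass at an anchor $\hat x$ and then traces a broken geodesic that starts there. We fix an orthonormal basis of $T_{\hat x}\cM$, transport it along this path, and write all tangent vectors and operators in the moving basis. At the point reached after arc length $s$, let $g_i(s)\in\mR^d$ and $H_i(s)\in\mR^{d\times d}$ represent $\grad f_i$ and $\Hess f_i$. Their averages over $i$ are $g(s)$ and $H(s)$.

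There are two modes. The \emph{plain} mode looks for negative curvature only during full passes. The \emph{tracking} mode, which is used only when $\kappa\le1$, also consults a running estimate $U$ of $H(s)$. The epoch length $D$ and the step length $\rho$ are
\begin{equation}\label{eq:D}
D=\begin{cases}N^{1/4}\sqrt{\epsilon/L}&\text{(plain)},\\[2pt]
\min\big\{N^{1/4}\sqrt{\epsilon/L},\ (\gamma/L)\sqrt{N/\log d}\big\}&\text{(tracking)},\end{cases}
\qquad \rho=\frac{D}{3000N}.
\end{equation}

\begin{definition}[Admissible step]\label{def:adm}
Given a gradient estimate $v$, a vector $h$ with $\norm h\le\rho$ is admissible if
\[
\ip{v,h}+\tfrac12\ip{H(0)h,h}\le-\tfrac\epsilon2\norm h,
\]
and either $\norm h=\rho$ or $\norm{v+H(0)h}\le\epsilon/2$.
\end{definition}
Any minimizer of $\ip{v,h}+\frac12\ip{H(0)h,h}+\frac\epsilon2\norm h$ over $\norm h\le\rho$ is admissible. The first condition follows by comparison with $h=0$, and the second from first-order optimality.

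\begin{algorithm}[H]
\caption{Outer loop}\label{alg:outer}
\begin{algorithmic}[1]
\STATE $\hat x=x_0$
\LOOP
\STATE $y=\textsc{Epoch}(\hat x)$; compute $\grad F(y)$ and $\Hess F(y)$ by a full pass
\STATE \textbf{if} $\norm{\grad F(y)}\le\epsilon$ and $\lambda_{\min}(\Hess F(y))\ge-\gamma$ \textbf{then return} $y$
\STATE \textbf{if} $\lambda_{\min}(\Hess F(y))<-\gamma$ \textbf{then} $y\leftarrow\Exp_y(\gamma u/L)$, where $u$ is a corresponding unit eigenvector with $\ip{\grad F(y),u}\le0$
\STATE \textbf{if} $F(y)\le F(\hat x)$ \textbf{then} $\hat x\leftarrow y$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{$\textsc{Epoch}(\hat x)$}\label{alg:epoch}
\begin{algorithmic}[1]
\STATE $x=\hat x$, $s=0$, $v=g(0)$, $U=H(0)$
\LOOP
\STATE choose an admissible $h$ and call $\textsc{Advance}(h)$
\IF{$\norm h<\rho$}
\STATE \textbf{if} the mode is plain or $\lambda_{\min}(U)\ge-3\gamma/4$ \textbf{then return} $x$
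\STATE call $\textsc{Advance}(\gamma u/L)$, where $u$ is a unit eigenvector for $\lambda_{\min}(U)$ with $\ip{v,u}\le0$
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The routine $\textsc{Advance}(h)$ works as follows. If $s+\norm h\ge D$, it ends the epoch, which returns $\Exp_x(h)$. Otherwise it cuts $h$ into $\lceil\norm h/\rho\rceil$ equal pieces. For each piece $a$ it moves to $x\leftarrow\Exp_x(a)$, sets $s'=s+\norm a$, draws a fresh uniform index $i$, and updates
\begin{equation}\label{eq:update}
v\leftarrow v+H(0)a+\big(g_i(s')-g_i(s)-H_i(0)a\big),\qquad U\leftarrow U+H_i(s')-H_i(s),\qquad s\leftarrow s'.
\end{equation}
Each piece costs three SO calls.

The ingredients come from earlier work. The estimators~\eqref{eq:update} are those of~\cite{STR}. Stepping with the anchor Hessian and verifying each epoch by a full pass follow~\cite{ZG22,Wu}, and transporting along the iterates follows~\cite{RSPIDER}. The point of the present combination is that $U$ is used only to detect negative curvature, so $\log d$ does not multiply the cost of estimating gradients.

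\section{Lipschitzian Smoothness Along Broken Geodesics}\label{sec:smooth}
\begin{definition}[H-smoothness]
A $C^2$ function $f:\cM\to\mR$ is H-smooth with constant $L$ if, for every geodesic segment from $x$ to $y$ with length $s$ and parallel transport $\Gamma$,
\[
\norm{\Hess f(y)-\Gamma\Hess f(x)\Gamma^{-1}}\le Ls .
\]
\end{definition}
By subdivision it is enough to check short segments, so the condition used in~\cite{ZT} implies this one. On $\mR^d$ it says that $\nabla^2f$ is $L$-Lipschitz. The next lemma is the only geometric fact that the analysis needs.

\begin{lemma}\label{lem:path}
Let every $f_i$ be H-smooth with constant $L$. Suppose that a broken geodesic reaches $x$ at arc length $s$ and continues to $x'=\Exp_x(h)$, and let $s'=s+\norm h$. Then
\begin{align}
\norm{H_i(s')-H_i(s)}&\le L\norm h,\qquad \norm{g_i(s')-g_i(s)-H_i(0)h}\le Ls'\norm h,\label{eq:p1}\\
F(x')-F(x)&\le\ip{g(s),h}+\tfrac12\ip{H(0)h,h}+\tfrac12Ls'\norm h^2,\label{eq:p2}\\
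F(x')-F(x)&\le\ip{g(s),h}+\tfrac12\ip{H(s)h,h}+\tfrac16L\norm h^3.\label{eq:p3}
\end{align}
\end{lemma}
\begin{proof}
The map $\sigma\mapsto H_i(\sigma)$ is continuous and is $L$-Lipschitz on each geodesic piece. Hence it is $L$-Lipschitz on $[0,s']$, and so is $H$. On the last piece the velocity has constant coordinates $e=h/\norm h$. There $g_i'(\sigma)=H_i(\sigma)e$, and the first two derivatives of $F$ along the curve are $\ip{g(\sigma),e}$ and $\ip{H(\sigma)e,e}$. Integrate these identities, comparing the Hessians with their values at $0$ for~\eqref{eq:p1} and~\eqref{eq:p2}, and with their value at $s$ for~\eqref{eq:p3}.
\end{proof}

\section{Complexity Analysis of the Proposed Algorithm}\label{sec:upper}
\begin{definition}[Second-order stationary point]
A point $x$ is an $(\epsilon,\gamma)$-second-order stationary point (SOSP) of $F$ if $\norm{\grad F(x)}\le\epsilon$ and $\lambda_{\min}(\Hess F(x))\ge-\gamma$.
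\end{definition}

\begin{assumption}\label{as:M}
The manifold $\cM$ is complete and has dimension $d\ge3$.
\end{assumption}
\begin{assumption}\label{as:f}
Every $f_i$ is H-smooth with constant $L$, and $F(x_0)-\inf F\le\Delta$.
\end{assumption}

\begin{definition}[Oracle complexity]
An SO call at $(i,x)$ returns $f_i(x)$, $\grad f_i(x)$ and $\Hess f_i(x)$. For given $N$ and $L,\Delta,\epsilon,\gamma>0$, let $\fC(\cM)$ be the smallest budget of SO calls with which some randomized algorithm outputs an $(\epsilon,\gamma)$-SOSP with probability at least $2/3$ on every instance satisfying Assumption~\ref{as:f}. Indices and points may be chosen adaptively, and all other computation is free.
\end{definition}

We call an epoch \emph{accurate} if $\norm{v-g(s)}\le\epsilon/24$ throughout and, in the tracking mode, also $\norm{U-H(s)}\le\gamma/4$ throughout. Lemma~\ref{lem:acc} shows that epochs are cheap and often accurate. Lemma~\ref{lem:dec} shows that accurate epochs make progress.

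\begin{lemma}\label{lem:acc}
Under Assumptions~\ref{as:M} and~\ref{as:f}, an epoch makes at most $CN$ SO calls. Conditionally on the past, it is accurate with probability at least $1/2$.
\end{lemma}
\begin{proof}
The pieces have total length less than $D$, so at most $2D/\rho$ of them have length $\rho/2$ or more. In the tracking mode $\rho\le\gamma/L$, so every piece of a step in line~6 of Algorithm~\ref{alg:epoch} is that long. A shorter piece is an admissible step with $\norm h<\rho$, and any two such steps are separated by a step in line~6. Hence there are at most $4D/\rho+1=12000N+1$ pieces. Moreover $\sum\norm a^2\le\rho D$, where the sum is over the pieces.

Each index is drawn after its piece has been chosen. Therefore $v-g(s)$ and $U-H(s)$ are martingales that start at zero. By~\eqref{eq:p1}, an increment of the first has conditional variance at most $L^2D^2\norm a^2$. Its final value thus has second moment at most
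\[
L^2D^3\rho=\frac{L^2D^4}{3000N}\le\frac{\epsilon^2}{3000}.
\]
By Doob's maximal inequality, its norm ever exceeds $\epsilon/24$ with probability at most $576/3000$.

For the second martingale, let $p=2\log d\ge2$, so that $\norm X^2\le\norm X_p^2\le e\norm X^2$. The inequality of Ball, Carlen and Lieb~\cite{BCL} gives
\[
\norm{Y+X}_p^2+\norm{Y-X}_p^2\le2\norm Y_p^2+2(p-1)\norm X_p^2 .
\]
If $Y$ is fixed and $\mE X=0$, then $\mE\norm{Y-X}_p^2\ge\norm Y_p^2$ by Jensen's inequality. Hence
\[
\mE\norm{Y+X}_p^2\le\norm Y_p^2+2p\,\mE\norm X_p^2 .
\]
By~\eqref{eq:p1} the increments have operator norm at most $2L\norm a$. In the tracking mode the final value therefore satisfies
\[
\mE\norm{U-H(s)}_p^2\le16e(\log d)L^2\rho D\le44\gamma^2/3000 .
\]
By Doob's inequality, the error ever exceeds $\gamma/4$ with probability at most $704/3000$. The two probabilities sum to less than $1/2$.
\end{proof}

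\begin{lemma}\label{lem:dec}
Let Assumptions~\ref{as:M} and~\ref{as:f} hold, and let $\kappa\le1$ if the mode is tracking. The output $y$ of an accurate epoch satisfies one of the following:
\begin{enumerate}
\item[(a)] $F(y)\le F(\hat x)-\epsilon D/24$;
\item[(b)] $F(y)\le F(\hat x)$, $\norm{\grad F(y)}\le\epsilon$, and in the tracking mode $y$ is an $(\epsilon,\gamma)$-SOSP.
\end{enumerate}
\end{lemma}
\begin{proof}
By~\eqref{eq:D}, $LD\rho\le\epsilon/3000$. We first show that every step $h$ passed to \textsc{Advance} lowers $F$ by at least $\epsilon\norm h/24$. For an admissible step we have $s'\le2D$, and~\eqref{eq:p2} bounds the change of $F$ by
\[
\big(-\tfrac\epsilon2+\tfrac\epsilon{24}+LD\rho\big)\norm h\le-\tfrac\epsilon{24}\norm h .
\]
For the step $h=\gamma u/L$ in line~6, accuracy gives $\ip{g(s),u}\le\epsilon/24$ and $\ip{H(s)u,u}\le-\gamma/2$. Since $\gamma^2/L\ge\epsilon$, inequality~\eqref{eq:p3} bounds the change by
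\[
\Big(\frac\epsilon{24}-\frac{\gamma^2}{4L}+\frac{\gamma^2}{6L}\Big)\norm h\le-\frac\epsilon{24}\norm h .
\]
If the epoch ends inside \textsc{Advance}, its steps have total length at least $D$, and (a) holds.

Otherwise it ends in line~5, after an admissible step with $\norm h<\rho$. Let $v$ be the estimate before that step. Averaging~\eqref{eq:p1} over $i$ gives
\[
\norm{\grad F(y)}\le\norm{v+H(0)h}+\epsilon/24+LD\rho\le\epsilon .
\]
In the tracking mode, also $\lambda_{\min}(\Hess F(y))\ge-3\gamma/4-\gamma/4$. So (b) holds.
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:M} and~\ref{as:f}, Algorithm~\ref{alg:outer} stops almost surely and returns an $(\epsilon,\gamma)$-SOSP. Its expected number of SO calls is at most
\begin{align*}
&C\big(N+N^{3/4}K_1+NK_2\big)&&\text{in the plain mode, for all }\epsilon,\gamma>0,\\
&C\big(N+N^{3/4}K_1+\sqrt{N\log d}\,K_2/\kappa\big)&&\text{in the tracking mode, if }\kappa\le1.
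\end{align*}
Consequently, $\fC(\cM)\le C(N+N^{3/4}K_1+\cH)$ whenever $\kappa\le1$ or $\log d\ge N$.
\end{theorem}
\begin{proof}
The output is verified exactly, and $F(\hat x)$ never increases. By~\eqref{eq:p3}, a step in line~5 of Algorithm~\ref{alg:outer} lowers $F$ by at least $\gamma^3/(3L^2)$. Put $\delta=\epsilon D/24$ in the tracking mode, and $\delta=\min\{\epsilon D/24,\gamma^3/(3L^2)\}$ in the plain mode. By Lemma~\ref{lem:dec}, an outer iteration with an accurate epoch either returns or lowers $F(\hat x)$ by at least $\delta$. So at most $1+\Delta/\delta$ accurate epochs are run. By Lemma~\ref{lem:acc},
\[
\sum_{j\ge1}\mP(\text{epoch $j$ is run})\le2\sum_{j\ge1}\mP(\text{epoch $j$ is run and is accurate})\le2(1+\Delta/\delta).
\]
Each outer iteration costs at most $CN$ calls, and substituting~\eqref{eq:D} gives the two bounds. For the last claim, use the better available mode, stop after three times its bound on the expected cost, and apply Markov's inequality.
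\end{proof}

\begin{remark}
If the Hessians are $L$-Lipschitz in the Schatten $p$-norm for some $p\ge2$, the same proof works with $p$ in place of $\log d$. The dimension enters only because H-smoothness is stated in the operator norm.
\end{remark}

\section{Lower Complexity Bounds}\label{sec:lower}
The hard instance is a chain of saddle points. At each saddle the component Hessians contain a diagonal block of random signs. One coordinate has a bias $\theta\asymp\sqrt{\ell/N}$, and all others average to zero. There are so many unbiased coordinates that a quarter of the components does not reveal the biased one. The next saddle stays invisible until the biased coordinate has moved a distance of order $\gamma/(L\theta)$. When $\kappa\le1$, most of this distance is covered on a slope of order $\epsilon$, so little of the gap $\Delta$ is spent on it. The same distance limits the tracking mode in~\eqref{eq:D}.

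Sign tables with prescribed column sums, and the comparison with a censored oracle, are used in~\cite{PTJ,Wu}. There every column is biased, and the table hides a gradient. Here the table hides a single eigenvector among decoys.

\subsection{The Hard Instance}
We first work in normalized units, with gradient tolerance $\eta>0$ and curvature tolerance $\theta$. Let $n$ be a positive multiple of $4$, and let $\theta\in(0,1/2]$ be a multiple of $2/n$. Let $T,m\ge1$ be integers, and put
\[
\bar\eta=\min\{\eta,\theta\},\qquad B=\lfloor\eta^2/\theta^2\rfloor+1 .
\]
Fix once and for all three nonnegative $C^\infty$ functions on $\mR$:
\begin{itemize}
\item $\chi$ is nonincreasing, equals $1$ on $(-\infty,0]$, and equals $0$ on $[1,\infty)$;
\item $\Psi$ is even, vanishes on $[-\frac12,\frac12]$, is convex on $[-1,1]$, is at least $1$ outside $(-1,1)$, and is constant on $[2,\infty)$;
\item $w$ is nondecreasing and vanishes on $(-\infty,0]$, with $w''=-1$ on $[1,4]$, $w'\ge1$ on $[1,\infty)$, and $w'$ constant on $[5,\infty)$.
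\end{itemize}
The first lemma provides the profile of the objective along a biased coordinate.

\begin{lemma}\label{lem:phi}
There is an even $C^\infty$ function $\phi$, nonincreasing on $[0,\infty)$, such that:
\begin{enumerate}
\item[(a)] $\phi(z)=-\theta z^2$ for $|z|\le\theta$;
\item[(b)] $-8(\theta^3+\bar\eta)\le\phi\le0$, $\ |\phi|,|\phi'|,|\phi''|\le C\theta$, and $|\phi'''|\le C$;
\item[(c)] if $|z|<1$, then $\phi''(z)=-2\theta$ or $|\phi'(z)|\ge2\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tau=\max\{\theta,\bar\eta/\theta\}$, so that $\theta\le\tau\le1$ and $\bar\eta\le\theta\tau$. Set $\phi(0)=0$ and, for $z\ge0$,
\[
-\phi'(z)=2\theta z\,\chi(z/\tau-1)+2\bar\eta\,\big(1-\chi(z/\tau-1)\big)\,\chi(z-1).
\]
Then $\phi(z)=-\theta z^2$ on $[0,\tau]$, so the even extension is smooth and (a) holds. The two terms vanish beyond $2\tau$ and $2$, respectively. Hence $\phi\ge-4\theta\tau^2-4\bar\eta$, where $\theta\tau^2\le\theta^3+\bar\eta$. Differentiation gives $|\phi^{(k)}|\le C\theta\tau^{2-k}$ for $k=1,2,3$. This proves (b).

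For $0\le z\le\tau$ we have $\phi''(z)=-2\theta$. If $\tau<z<1$, then $\bar\eta<\theta$, so $\bar\eta=\eta$. In that case $-\phi'(z)$ is a convex combination of $2\theta z\ge2\eta$ and $2\eta$. This proves (c).
\end{proof}

Each link of the chain is a variable $x=(y_1,\dots,y_B)$ made of $B$ \emph{copies} $y_b\in\mR^m$. Let $R\ge2$ be a constant, fixed below, and write $\nu_b=\norm{y_b}-R$. For $h:\mR^m\to\mR$ define
\begin{equation}\label{eq:S}
\cS[h](x)=\sum_{b=1}^B\chi\Big(\sum_{b'<b}\chi(\nu_{b'}-3)\Big)\,\chi(\nu_b-1)\,h(y_b).
\end{equation}
This linear operator evaluates $h$ at the first copy of moderate norm. Limiting the norm stops an algorithm from testing all coordinates at once. The spare copies matter only for a loose gradient tolerance, which allows a stationary point to have some copies far from the origin.

\begin{lemma}\label{lem:S}
Near any point, at most one term of~\eqref{eq:S} is not identically zero. The coefficient of $h(y_b)$ takes values in $[0,1]$, and its first three derivatives are bounded by a constant that does not depend on $B$, $m$ or $R$.
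\end{lemma}
\begin{proof}
If $\nu_b\ge3$, the $b$th term vanishes nearby. If $\nu_b<3$, then $\chi(\nu_b-3)=1$ nearby, so all later terms vanish nearby. This proves the first claim.

The functions $\chi(\norm y-R-1)$ and $\vartheta(y)=\chi(\norm y-R-3)$ are constant on the unit ball, so their first three derivatives are bounded by an absolute constant. Since $\vartheta$ is nonnegative with bounded Hessian, $\norm{\nabla\vartheta}^2\le C\vartheta$. Hence $\Sigma=\sum_{b'<b}\vartheta(y_{b'})$ satisfies $\norm{\nabla\Sigma}^2\le C\Sigma$. Its second and third derivatives are block diagonal, and so they are bounded by $C$. Where $\Sigma\le1$, the chain rule now bounds the derivatives of $\chi(\Sigma)$. Where $\Sigma>1$, they vanish.
\end{proof}

For each link $t=1,\dots,T$, independently, draw a uniform index $j_t\in\{1,\dots,m\}$ and then a table $S_t\in\{\pm1\}^{n\times m}$ with independent columns. Column $j_t$ is uniform among sign vectors of mean $\theta$. Every other column is uniform among sign vectors of mean $0$. Writing $y(j)$ for the $j$th coordinate of $y$, put
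\[
q_{t,i}(y)=-\sum_{j=1}^mS_t(i,j)\,y(j)^2,\qquad h_{t,i}(y)=q_{t,i}(y)+\theta\,y(j_t)^2+\phi(y(j_t)).
\]
Then $\frac1n\sum_ih_{t,i}(y)=\phi(y(j_t))$, while $h_{t,i}=q_{t,i}$ wherever $|y(j_t)|\le\theta$.

The full variable is $x=(x_1,\dots,x_T)\in\mR^{TBm}$, with copies $y_{t,b}$ and $\nu_{t,b}=\norm{y_{t,b}}-R$. Define
\[
G_t=\cS[y\mapsto\Psi(y(j_t))](x_t),\qquad V_t=\cS[y\mapsto\phi(y(j_t))](x_t),\qquad W=\Lambda\theta\sum_{t,b}w(\nu_{t,b}),
\]
together with $G_0=1$ and $V_{T+1}=0$. The components and their average are
\begin{equation}\label{eq:inst}
\bar f_i=\sum_{t=1}^TG_{t-1}\,\cS[h_{t,i}](x_t)+W,\qquad \bar F=\frac1n\sum_{i=1}^n\bar f_i=\sum_{t=1}^TG_{t-1}V_t+W .
\end{equation}

\begin{lemma}\label{lem:land}
There are absolute constants $\Lambda$, $R$ and $C_0\ge1$ for which the following hold.
\begin{enumerate}
\item[(a)] $\norm{\nabla^2\bar f_i}\le C_0$, $\norm{\nabla^3\bar f_i}\le C_0$, and $\norm{\nabla\bar f_i}\le C_0\sqrt{TB}$ everywhere.
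\item[(b)] $\bar F(0)-\inf\bar F\le C_0T(\theta^3+\bar\eta)$.
\item[(c)] Every $(\eta,\theta)$-SOSP of $\bar F$ has a copy $y_{T,b}$ with $\nu_{T,b}<1$ and $|y_{T,b}(j_T)|\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a sum whose $t$th term depends only on $(x_{t-1},x_t)$ and has $k$th derivative bounded by $A$, where $k\in\{2,3\}$. Its $k$th derivative along $v=(v_1,\dots,v_T)$ is at most
\[
A\sum_t\big(\norm{v_{t-1}}^2+\norm{v_t}^2\big)^{k/2}\le2^{k/2}A\norm v^k
\]
in absolute value, where $v_0=0$. By polarization, its $k$th derivative has norm at most $CA$, for every $T$.

With Lemmas~\ref{lem:phi}(b) and~\ref{lem:S}, this shows that the Hessian of $\sum_tG_{t-1}V_t$ has norm at most $C_1\theta$, where $C_1$ does not depend on $R$. Set $\Lambda=C_1+2$, and then fix $R\ge2$ so large that
\begin{equation}\label{eq:R}
\Lambda\big(\sup|w''|/R^2+\sup w'/R\big)\le1/2 .
\end{equation}
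On the ball of radius $R+3$, the function $h_{t,i}$ and its first three derivatives are bounded by an absolute constant. The function $W$ is separable across copies, with bounded first three derivatives in each. Part (a) follows from these facts, Lemma~\ref{lem:S} and the preceding paragraph. Part (b) follows from $\bar F(0)=0$, $W\ge0$, $0\le G_t\le C$ and Lemma~\ref{lem:phi}(b).

For (c), let $x$ be an $(\eta,\theta)$-SOSP. No copy has $\nu_{t,b}\in[1,4]$, because the second derivative of $\bar F$ in the radial direction of such a copy is at most $C_1\theta-\Lambda\theta=-2\theta$. A copy with $\nu_{t,b}>4$ locally enters $\bar F$ only through $W$, so the gradient with respect to it has norm at least $\theta$. Since $\theta\sqrt B>\eta$, no link consists entirely of such copies.

Each link therefore has a first copy $b_t$ with $\nu_{t,b_t}<1$, and all earlier copies have $\nu_{t,b}>4$. In a neighborhood of $x$,
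\[
G_t=\Psi(z_t),\qquad V_t=\phi(z_t),\qquad\text{where } z_t=y_{t,b_t}(j_t).
\]
Suppose that $|z_t|<1$ for some $t$, and take the first such $t$. Then $G_{t-1}\ge1$. Write $y=y_{t,b_t}$ and $z=z_t$. As a function of $y$, and up to an additive constant, $\bar F$ locally equals
\[
\psi(z)+\Lambda\theta\,w(\norm y-R),\qquad\text{where }\psi=G_{t-1}\phi+V_{t+1}\Psi .
\]
Recall that $V_{t+1}\le0$ and that $\Psi$ is even and convex on $[-1,1]$. Hence $\psi''(z)\le G_{t-1}\phi''(z)$. Also the two terms of $\psi'(z)$ do not have opposite signs, so $|\psi'(z)|\ge|\phi'(z)|$. We apply Lemma~\ref{lem:phi}(c).

Suppose first that $\phi''(z)=-2\theta$. By~\eqref{eq:R}, the term with $w$ contributes at most $\theta/2$ to $\partial_z^2\bar F$. Hence $\partial_z^2\bar F\le-3\theta/2$, a contradiction.

Suppose instead that $|\phi'(z)|\ge2\eta$. If $\norm y\le R$, then $|\partial_z\bar F|\ge2\eta$, a contradiction. If $\norm y>R$, project the $j_t$th basis vector onto $y^\perp$ and normalize it. The term with $w$ has zero derivative in this direction, so $\norm{\nabla\bar F}\ge2\eta\sqrt{1-z^2/\norm y^2}>\eta$, again a contradiction.

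Thus $|z_t|\ge1$ for all $t$, and in particular for $t=T$.
\end{proof}

\subsection{Each Saddle Costs a Quarter of a Pass}
Fix $\xi\in(0,\theta]$. We say that a point \emph{hits} link $t$ if some copy satisfies $\nu_{t,b}\le2$ and $|y_{t,b}(j_t)|\ge\xi$. A given point hits link $t$ for at most
\[
J=B(R+2)^2/\xi^2
\]
values of $j_t$. By Lemma~\ref{lem:land}(c), every $(\eta,\theta)$-SOSP hits link $T$.

Define the censored functions
\[
\bar f_i^{\,t}=\sum_{t'<t}G_{t'-1}\,\cS[h_{t',i}](x_{t'})+G_{t-1}\,\cS[q_{t,i}](x_t)+W,\qquad \bar F^{\,t}=\sum_{t'<t}G_{t'-1}V_{t'}+W .
\]
The first depends only on the random data of the links before $t$ and on row $i$ of $S_t$. The second depends only on the links before $t$.

Suppose that $x$ hits none of the links $t,\dots,T$. Near $x$ we then have $G_t=\dots=G_T=0$ and $\cS[h_{t,i}]=\cS[q_{t,i}]$. Moreover $\bar F-\bar F^{\,t}=G_{t-1}V_t$ near $x$, and $|\phi|,|\phi'|\le\xi$ on $[-\xi,\xi]$. By Lemma~\ref{lem:S}, after enlarging $C_0$ if necessary,
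\begin{equation}\label{eq:censor}
\bar f_i=\bar f_i^{\,t}\ \text{ in a neighborhood of }x,\qquad \norm{\nabla\bar F(x)-\nabla\bar F^{\,t}(x)}\le C_0\xi .
\end{equation}

\begin{lemma}\label{lem:info}
Consider a randomized algorithm that makes fewer than $nT/4$ SO calls to~\eqref{eq:inst}. It may also make $Q$ calls to an oracle that returns an adversarially chosen vector within distance $C_0\xi$ of $\nabla\bar F$. If
\begin{equation}\label{eq:m}
m\ge16\,T^4(n+Q)\,J\,e^{n\theta^2/2},
\end{equation}
then on some realization of the instance, and for some valid gradient answers, it outputs an $(\eta,\theta)$-SOSP with probability at most $1/4$.
\end{lemma}
\begin{proof}
It suffices to bound the success probability of a deterministic algorithm on the random instance. We may assume that it respects its budgets whatever answers it receives. Put $k=n/4$. A query point or the output belongs to \emph{phase} $t$ if the number of SO calls made before it lies in $[(t-1)k,tk)$. There are at most $T$ phases, and each contains at most $k+Q+1\le n+Q$ points.

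In the \emph{censored run}, calls in phase $t$ are answered using $\bar f_i^{\,t}$ and $\nabla\bar F^{\,t}$. In the true run, the gradient adversary answers $\nabla\bar F^{\,t}$ when this is valid, and $\nabla\bar F$ otherwise. For $t'\ge t$, let $E_{t,t'}$ be the event that some point of phase $t$ in the censored run hits link $t'$. If none of these events occurs, the two runs coincide, by~\eqref{eq:censor} and induction. The output then does not hit link $T$, and the algorithm fails.

Let $\beta=(n+Q)J/m\le1$. For $t'>t$, the points of phase $t$ are independent of $j_{t'}$. Hence $\mP(E_{t,t'})\le\beta$.

To bound $\mP(E_{t,t})$, condition on the links before $t$. Let $\mP_0$ be the law under which column $j_t$ also has mean zero. Under $\mP_0$ the table $S_t$ is independent of $j_t$, and hence so are the points of phase $t$. Thus $\mP_0(E_{t,t})\le\beta$.

The index $j_t$ and the other columns have the same joint law under $\mP$ and $\mP_0$. Given them, $E_{t,t}$ is determined by the entries of column $j_t$ in at most $k$ distinct, adaptively chosen rows. Suppose that $r<k$ entries have been revealed, and that $r_+$ of them equal $+1$. By exchangeability, the next entry equals $+1$ with probability
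\[
\pi_0=\frac{n/2-r_+}{n-r}\in\Big[\frac13,\frac23\Big]\ \text{ under }\mP_0,\qquad \pi_1=\pi_0+\frac{n\theta}{2(n-r)}\le\pi_0+\frac{2\theta}3\ \text{ under }\mP .
\]
The likelihood ratio $Z$ of the revealed entries is a product of at most $k$ factors. Under $\mP_0$, each factor has conditional second moment
\[
1+\frac{(\pi_1-\pi_0)^2}{\pi_0(1-\pi_0)}\le1+2\theta^2 .
\]
Therefore $\mE_0Z^2\le e^{n\theta^2/2}$, and the Cauchy--Schwarz inequality gives
\[
\mP(E_{t,t})=\mE_0\big[Z\,\mathbf 1_{E_{t,t}}\big]\le\big(\beta e^{n\theta^2/2}\big)^{1/2}.
\]
By~\eqref{eq:m}, each of the at most $T^2$ events has probability at most $1/(4T^2)$. A union bound finishes the proof.
\end{proof}

\subsection{Matching Bounds}
We now restore the units. An \emph{$\alpha$-accurate gradient oracle} returns, at any point $x$, an arbitrary vector within distance $\alpha\epsilon$ of $\nabla F(x)$. Put
\[
P=2+N+K_1+\kappa+1/\kappa .
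\]

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $Q\ge0$ and $0<\alpha\le1$. Suppose that $d\ge(P+Q+1/\alpha)^C$ and that $\cH\ge CN$, with $\cH$ as in~\eqref{eq:H}. Consider a randomized algorithm that finds an $(\epsilon,\gamma)$-SOSP with probability at least $2/3$ on every instance on $\mR^d$ satisfying Assumption~\ref{as:f}. Its budget of SO calls is at least $c\cH$, even if it may also make $Q$ calls to an $\alpha$-accurate gradient oracle.
\end{theorem}
\begin{proof}
By translation, let $x_0=0$. Let $n=4\max\{1,\lfloor N/4\rfloor\}$. Let $\theta$ be the largest multiple of $2/n$ that does not exceed $\min\{1/2,\sqrt{(\log d)/n}\}$. This minimum is at least $2/n$, so
\[
\theta\asymp\sqrt{\ell/N},\qquad e^{n\theta^2/2}\le\sqrt d .
\]
Set
\[
\lambda=\frac L{2C_0},\qquad r=\frac\gamma{\lambda\theta},\qquad \eta=\frac\epsilon{\lambda r^2}=\frac{\kappa\theta^2}{2C_0},\qquad \xi=\min\Big\{\theta,\frac{\alpha\eta}{C_0}\Big\},
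\]
and let $F(x)=\lambda r^3\bar F(x/r)$.

If $N\ge4$, take $f_i(x)=(N/n)\lambda r^3\bar f_i(x/r)$ for $i\le n$, and $f_i=0$ for $i>n$. Note that $N/n\le2$. If $N\le3$, take every $f_i$ equal to $F$; one SO call is then simulated by four calls to~\eqref{eq:inst}. In both cases the components average to $F$, and their Hessians are $L$-Lipschitz by Lemma~\ref{lem:land}(a).

A point $x$ is an $(\epsilon,\gamma)$-SOSP of $F$ exactly when $x/r$ is an $(\eta,\theta)$-SOSP of $\bar F$. A normalized gradient error of $C_0\xi$ becomes an error of at most $\alpha\epsilon$.

By Lemma~\ref{lem:land}(b), the initial gap is at most
\[
C_0\lambda r^3T(\theta^3+\bar\eta)\le C\,T\,\frac{\gamma^3}{L^2}\Big(1+\min\Big\{\frac\kappa\theta,\frac1{\theta^2}\Big\}\Big).
\]
This is at most $\Delta$ for $T=\lfloor c_1T_*\rfloor$, where $c_1\le1$ is a small absolute constant and
\[
T_*=\frac{K_2}{1+\min\{\kappa/\theta,\theta^{-2}\}}\asymp K_2\min\Big\{1,\ \theta^2+\frac\theta\kappa\Big\}\asymp\frac{\cH}N .
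\]
The hypothesis $\cH\ge CN$ ensures that $T\ge1$, and hence $T\asymp\cH/N$.

Let $m$ be the smallest integer that satisfies~\eqref{eq:m}. We have $T\le K_2=\kappa^{3/2}K_1$, $B\le1+\kappa^2$, $n\le4N$ and $1/\xi\le n+2C_0^2n^2/(\alpha\kappa)$. Hence $TBm\le(P+Q+1/\alpha)^{C_2}\sqrt d$ for an absolute constant $C_2$. This is at most $d$ when $C\ge2C_2$. Adding coordinates on which no component depends gives an instance on $\mR^d$.

By Lemma~\ref{lem:info}, the algorithm needs at least $nT/4$ SO calls if $N\ge4$, and at least $T/4$ if $N\le3$. Both numbers are at least $NT/12\ge c\cH$.
\end{proof}

The remaining two terms come from first-order stationarity. We use the following result of Wu et al.~\cite[Theorems 3.2 and 3.4, with $p=2$]{Wu}. For every $N\ge1$ and $L,\Delta,\epsilon>0$, a randomized algorithm that finds a point with $\norm{\nabla F}\le\epsilon$ with probability at least $2/3$ under Assumption~\ref{as:f} needs $c(N+N^{3/4}K_1)$ SO calls. This holds already in a Euclidean space of dimension at most $C(1+K_1N^{-1/4})\log(2+N+K_1N^{3/4})$.

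\begin{corollary}\label{cor:tight}
There is an absolute constant $C$ such that, for $d\ge P^C$,
\[
\fC(\mR^d)\ge c\,(N+N^{3/4}K_1+\cH).
\]
If in addition $\kappa\le1$ or $\log d\ge N$, then
\[
\sup_{\cM}\fC(\cM)\asymp\fC(\mR^d)\asymp N+N^{3/4}K_1+\cH,
\]
where the supremum is over complete manifolds of dimension $d$. For $\gamma=\sqrt{L\epsilon}$ this is $\Theta\big(N+(N^{3/4}+\sqrt{N\ell})K_1\big)$.
\end{corollary}
\begin{proof}
The result of~\cite{Wu} gives the first two terms, after adding unused coordinates. It also covers the third term when $\cH<CN$. Otherwise apply Theorem~\ref{thm:lower} with $Q=0$ and $\alpha=1$. The upper bound is Theorem~\ref{thm:upper}. For $\kappa=1$ we have $\cH\asymp\sqrt{N\ell}\,K_1$, because $\ell\le N$.
\end{proof}

\begin{corollary}\label{cor:free}
For all $N\ge1$ and $L,\Delta,\epsilon,\gamma>0$,
\[
\sup_{d\ge3}\fC(\mR^d)\asymp N+N^{3/4}\frac{\Delta\sqrt L}{\epsilon^{3/2}}+N\frac{\Delta L^2}{\gamma^3},
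\]
and the same holds for the supremum over all manifolds satisfying Assumption~\ref{as:M}. For $\gamma=\sqrt{L\epsilon}$ this is $\Theta(N+NK_1)$, the cost of full-batch cubic regularization~\cite{NP}.
\end{corollary}
\begin{proof}
The plain mode of Theorem~\ref{thm:upper} gives the upper bound in every dimension. For the lower bound, take $d\ge\max\{P^C,e^N\}$ in Corollary~\ref{cor:tight}.
\end{proof}

\begin{remark}
By~\eqref{eq:censor}, Theorem~\ref{thm:lower} also holds for an oracle that returns derivatives of every order. Nor does it help to assume that the components are Lipschitz and have Lipschitz gradients, as in~\cite{ZT}. For $\kappa=1$ and $\log d\ge N$, Lemma~\ref{lem:land}(a) shows that the hard components have Hessians of norm $O(\sqrt{L\epsilon})$ and gradients of norm $O(\sqrt\Delta\,(L\epsilon)^{1/4})$. Both bounds tend to zero with $\epsilon$.
\end{remark}

In moderate dimension and with $\kappa=1$, the term $\cH$ is dominated by the cost of estimating gradients. The last corollary removes that cost.

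\begin{corollary}\label{cor:hess}
There is an absolute constant $C$ with the following property. Let $\gamma=\sqrt{L\epsilon}$, $K_1\ge C\sqrt N$, $0<\alpha\le1/24$, $Q\ge CNK_1$ and $d\ge(P+Q+1/\alpha)^C$. If $Q$ calls to an $\alpha$-accurate gradient oracle are free, the optimal number of SO calls on $\mR^d$ is $\Theta(\sqrt{N\ell}\,K_1)$.
\end{corollary}
\begin{proof}
Since $\cH\ge\sqrt{N\ell}\,K_1\ge CN$, the lower bound is Theorem~\ref{thm:lower}. If $\log d\ge N$, the plain mode attains it.

Otherwise run the tracking mode with $D=(\gamma/L)\sqrt{N/\log d}$ and $\rho=D/(3000N)$, and take $v$ from the gradient oracle. Then $\norm{v-g(s)}\le\epsilon/24$ always holds, and $LD\rho=\epsilon/(3000\log d)\le\epsilon/3000$. These were the only two uses of the bound $D\le N^{1/4}\sqrt{\epsilon/L}$ in Lemmas~\ref{lem:acc} and~\ref{lem:dec}. The proof of Theorem~\ref{thm:upper} thus gives a budget of $O(N+\sqrt{N\ell}\,K_1)=O(\sqrt{N\ell}\,K_1)$ calls to each oracle.
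\end{proof}

\begin{remark}
Corollary~\ref{cor:hess} does not bound the number of Hessians used by a method with free access to exact component gradients. Such a method can approximate Hessian--vector products by finite differences.
\end{remark}

\section{Conclusions}
We determined the worst-case oracle complexity of second-order stationarity for finite sums on complete manifolds, up to absolute constants. The result holds in dimensions above a polynomial threshold, when $\gamma\ge\sqrt{L\epsilon}$ or $\log d\ge N$. At the customary tolerance, the logarithm of the dimension in variance-reduced Newton methods can be removed as long as $\log d\le\sqrt N$. Beyond that point it cannot, and at $\log d=N$ it has consumed the whole advantage over the full-batch method. Curvature and the injectivity radius add nothing to this worst case. We have not determined the exact complexity when $\gamma\ll\sqrt{L\epsilon}$ and $\log d\ll N$, in dimensions below the polynomial threshold, or on an individual curved manifold.

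\end{document}
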